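# Deep Sets in Two Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Sets theorem of Zaheer et al. says that every continuous permutation invariant function on $[0,1]^M$ equals $\rho(\sum_m\phi(x_m))$, where $\rho$ and $\phi$ are continuous and $\phi$ does not depend on the function. The usual complete proof combines Newton's identities, the continuity of an inverse map and Tietze's extension theorem. This note gives a half-page proof that invokes none of them. The inner map is a layer of $M$ softplus units, and the outer map is a single integral of a ratio of distances, defined on the whole latent space. The same argument covers inputs of varying size and vector-valued elements.

## 1 Introduction

A model that encodes each element, adds the codes and processes the total cannot see the order of its input. Zaheer et al. [1] proved the converse: every function that ignores order can be computed in this way.

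Their result has two cases. The countable case (Theorem 2 of [1]) has a two-line proof by digit expansions. It is recalled here for completeness, with no claim of improvement. The difficulty lies in the continuous case (Theorem 7 of [1], which their appendix calls the main theorem), and that is the proof simplified here.

**Main contributions.** (i) Sums of logarithms replace power sums, so separating multisets needs no identities between symmetric polynomials. (ii) One formula for $\rho$ replaces the two steps of inverting the encoder and extending from its image (Sec. 3). (iii) The resulting proof gives the full theorem, in the optimal latent dimension $M$, and carries over to other settings (Sec. 4). The two theorems are proved in Appendix A.

## 2 Permutation Invariance

### 2.1 Problem Definition

A function $f$ of a tuple $X=(x_1,\dots,x_M)$ is **invariant** if rearranging the entries leaves $f(X)$ unchanged. A function of subsets of a universe $\mathfrak X$ is invariant automatically. Given a map $\phi$ on elements, write
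$$E(X)=\sum_{x\in X}\phi(x),$$
counting the entries of a tuple with multiplicity. The task is to find one $\phi$ such that every invariant $f$ factors as $\rho\circ E$.

### 2.2 Structure

**Theorem 1 (countable case).** *Let $\mathfrak X$ be countable. There is a map $\phi:\mathfrak X\to\mathbb R$ such that the real-valued invariant functions of subsets of $\mathfrak X$ are exactly the functions $\rho\circ E$ with $\rho:\mathbb R\to\mathbb R$.*

**Theorem 2 (continuous case).** *Let $M\ge1$, and define $\phi:\mathbb R\to\mathbb R^M$ by*
$$\phi(x)=\big(\log(1+e^x),\ \log(1+2e^x),\ \dots,\ \log(1+Me^x)\big).\tag{1}$$
*A function $f:[0,1]^M\to\mathbb R$ is continuous and invariant if and only if*
$$f(x_1,\dots,x_M)=\rho\Big(\sum_{m=1}^M\phi(x_m)\Big)$$
*for some continuous $\rho:\mathbb R^M\to\mathbb R$.*

Theorem 7 of [1] uses the latent space $\mathbb R^{M+1}$. To obtain that statement, append a zero coordinate to $\phi$ and let $\rho$ ignore it. Wagstaff et al. [2, 3] showed that dimension $M$ suffices and cannot be lowered.

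### 2.3 Related Results

**Multisets as roots.** Storing a multiset as the roots of a polynomial is classical, and it underlies Lemma 4 of [1]. The closest precedent for (1) is due to Keren Taraday, David and Baskin [4]. They describe that polynomial by its values at roots of unity and pool by multiplication. In (1) all the factors are positive, so the real logarithm turns the product into ordinary sum pooling.

**Extension formulas.** The ratio $d(z,A)/(d(z,A)+d(z,B))$ is the standard Urysohn function of a metric space. Recovering a function by integrating over its levels is the layer-cake formula. The outer map below combines these two devices. Explicit extension formulas go back to Tietze, Hausdorff, Bohr and Riesz (see [5, 6]), and Mandelkern [7] proves the extension theorem through level sets. No priority is claimed for the outer map as an extension formula. Its advantage here is that it applies directly to the pair $(E,f)$, with no inverse of $E$.

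## 3 The Construction

### 3.1 Architecture

**Inner map.** The $q$-th coordinate of (1) is a softplus unit with bias $\log q$. Exponentiating its pooled value gives the polynomial $\prod_m(1+te^{x_m})$ evaluated at $t=q$.

**Outer map.** Let $a=\min f$ and $b=\max f$. For a threshold $s\in[a,b]$ and a point $z\in\mathbb R^M$, put
$$u_s(z)=\min_{X:\,f(X)\le s}\|z-E(X)\|,\qquad v_s(z)=\min_{X:\,f(X)\ge s}\|z-E(X)\|,$$
where $X$ ranges over $[0,1]^M$. Reading $0/0$ as $0$, define
$$\rho(z)=a+\int_a^b\frac{u_s(z)}{u_s(z)+v_s(z)}\,ds.\tag{2}$$
The integrand is a soft nearest-neighbour answer to the question "is the value above $s$?". Integrating the answers over $s$ returns the value.

### 3.2 Other Related Works

The proof in [1], reused in [2, 3], pools the powers of $x$. It recovers the coefficients of a polynomial by the Newton–Girard formulae and then appeals to the continuous dependence of complex roots on coefficients. Chen, Chen and Lu [8] replace that appeal by a compactness argument. Both proofs construct $\rho$ only on the image of $E$, so an extension theorem is still needed to reach the whole latent space.

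The shortest complete earlier route that I know therefore has three stages. A recent instance appears in [9, App. A.4].

| Stage | Proof in [1] | Shortest earlier route | This note |
|---|---|---|---|
| The sums determine the polynomial | Newton–Girard formulae | Newton's identities | Exponentiate to read off its values |
| $\rho$ is continuous on the image | Continuity of complex roots | Pass to sorted tuples or a quotient, then invert a continuous bijection on a compact space | No separate step |
| $\rho$ is continuous on the whole space | Not addressed | Tietze's theorem | Direct check of (2) |

Amir et al. [10] avoid power sums in another way. They show that $2M+1$ generic neurons separate multisets of at most $M$ reals, for any analytic non-polynomial activation. Their proof rests on a finite witness theorem from subanalytic geometry. For softplus in particular, Lemma 5 below needs only $M$ explicit neurons.

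## 4 Applications

### 4.1 Varying Sizes and Vector Elements

**Corollary 3.** *Let $C\subset\mathbb R^d$ be compact and nonempty, and let $K$ be the disjoint union of $C^0,C^1,\dots,C^M$. Put $N=(M+1)^d-1$. There is a continuous $\phi:\mathbb R^d\to\mathbb R^N$ such that every continuous invariant $f:K\to\mathbb R$ equals $\rho\circ E$ for some continuous $\rho:\mathbb R^N\to\mathbb R$.*

*Proof.* For each nonzero $w\in\{0,\dots,M\}^d$, let $\phi_w(x)=\log(1+\sum_jw_je^{x_j})$. Then $E(X)$ determines the values on this grid of
$$P_X(w)=\prod_{x\in X}\Big(1+\sum_jw_je^{x_j}\Big),$$
the value at $0$ being $1$. This polynomial has degree at most $M$ in each variable, so its grid values determine it.

Each factor has degree one and constant term $1$. By unique factorization in $\mathbb R[w_1,\dots,w_d]$, the polynomial determines its factors, and hence $X$ up to order. Thus $E(X)=E(Y)$ implies $f(X)=f(Y)$.

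The proof of Theorem 2 uses only this implication, the continuity of $E$ and $f$, and the compactness of their nonempty domain. It therefore applies unchanged on $K$. ∎

For $d=1$, this is the map (1), now serving all sizes up to $M$. For general $d$, it implies the approximation result in Theorem 9 of [1]. Exact representations in these settings were already known [2, 8, 10], with much smaller $N$ for large $d$ [10].

### 4.2 Sorting and General Outputs

**Corollary 4.** *With $\phi$ as in (1), there is a continuous $D:\mathbb R^M\to[0,1]^M$ such that $D(E(X))$ is the increasing rearrangement of $X$ for every $X\in[0,1]^M$. Hence every continuous invariant map $f$ from $[0,1]^M$ to any topological space equals $(f\circ D)\circ E$.*

*Proof.* The $k$-th smallest entry, $\min_{|S|=k}\max_{m\in S}x_m$, is continuous and invariant. Let $D_k$ be its outer map (2), which takes values in $[a,b]=[0,1]$. ∎

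A continuous inverse of the encoder, which earlier proofs had to establish first, is here a consequence of the theorem.

## 5 Summary

Formula (1) makes the pooled sum a list of logarithms of polynomial values. Formula (2) turns that sum into $f$. Checking them takes only the count of a polynomial's roots, the extreme value theorem and one passage to the limit under an integral.

## Appendix A: Proofs and Discussion

### A.1 Countable Case

*Proof of Theorem 1, following [1].* Choose an injection $c:\mathfrak X\to\mathbb N$ and let $\phi(x)=4^{-c(x)}$. The sum $E(X)$ converges absolutely for every subset $X$, so each $\rho\circ E$ is invariant.

If $X\ne Y$ and $n$ is the least value of $c$ on their symmetric difference, then
$$|E(X)-E(Y)|\ge4^{-n}-\sum_{k>n}4^{-k}>0.$$
Given $f$, one may therefore define $\rho(E(X))=f(X)$, and $\rho=0$ off the image of $E$. ∎

### A.2 Uncountable Case

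From here on, $\phi$ is the map (1).

**Lemma 5.** *If $X,Y\in\mathbb R^M$ and $E(X)=E(Y)$, then $Y$ is a rearrangement of $X$.*

*Proof.* The polynomial $P_X(t)=\prod_m(1+te^{x_m})$ has degree $M$. It satisfies $P_X(0)=1$ and $P_X(q)=\exp E_q(X)$ for $q=1,\dots,M$. So $P_X$ and $P_Y$ agree at $M+1$ points and are equal. Their roots, $-e^{-x_m}$ and $-e^{-y_m}$, thus coincide with multiplicity. ∎

*Proof of Theorem 2.* If $\rho$ is continuous, then $\rho\circ E$ is continuous and invariant.

Conversely, let $f$ be continuous and invariant, and define $\rho$ by (2). For $s\in[a,b]$, the sets $\{f\le s\}$ and $\{f\ge s\}$ are nonempty and compact. Hence the distances $u_s(z)$ and $v_s(z)$ from $z$ to their images under $E$ are attained. These distances are continuous in $z$ and monotone in $s$. The integrand $g_s=u_s/(u_s+v_s)$ is therefore measurable in $s$, and it lies in $[0,1]$.

*Values.* Let $z=E(X)$. By Lemma 5 and invariance, every $Y$ with $E(Y)=z$ has $f(Y)=f(X)$. Hence
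$$u_s(z)=0\iff f(X)\le s,\qquad v_s(z)=0\iff f(X)\ge s.\tag{3}$$
So $g_s(z)$ equals $1$ for $s<f(X)$ and $0$ for $s\ge f(X)$. This gives $\rho(E(X))=a+(f(X)-a)=f(X)$.

*Continuity.* Fix any $z\in\mathbb R^M$. The denominator $u_s(z)+v_s(z)$ vanishes for at most one $s$: vanishing forces $z=E(X)$ for some $X$, and then $s=f(X)$ by (3). So if $z_n\to z$, then $g_s(z_n)\to g_s(z)$ for every other $s$. Bounded convergence gives $\rho(z_n)\to\rho(z)$. ∎

**Remark.** Bounded convergence is only a convenience, and Riemann sums suffice. Assume $a<b$, since otherwise $\rho$ is constant. For every $z$, the function $s\mapsto g_s(z)$ is nonincreasing with values in $[0,1]$. Any Riemann sum of mesh $\delta$ is therefore within $\delta$ of the integral, uniformly in $z$. Given $z_0$, choose sample points that avoid its exceptional value of $s$, if it has one. The Riemann sum is then continuous at $z_0$, so $\limsup_{z\to z_0}|\rho(z)-\rho(z_0)|\le2\delta$ for every $\delta>0$.
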